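\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\cone}{\hat c_{\text{one-step}}}

\title{A Midpoint Proof of the Validity of the One-Step Estimator\\ for Physics Parameters and Parton Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wilson coefficient extracted with fixed Parton Distribution Functions (PDFs) inherits a bias from the PDF fit. Zhu, ter Hoeve, Kuusela, Ubiali and Wasserman proposed a one-step correction of this bias, and their main theorem asserts that the corrected estimator is asymptotically linear and normal. We give a short, elementary proof. The prediction is quadratic in the coefficient, so its increment is given exactly by its derivative at a midpoint. This identity replaces both the von Mises expansion and the two-variable Taylor expansion of the original argument, and leaves one inner product to estimate. The rate conditions and conclusions are unchanged, and the proof applies with or without a sum rule. The original argument tacitly treats the derivatives of the forward map as bounded. We state such bounds explicitly, derive them from simple conditions on the measurements, and show that the theorem is false if boundedness is omitted.
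\end{abstract}

\section{Introduction}
\label{sec:intro}

Predictions for processes with protons in the initial state depend both on physics parameters and on Parton Distribution Functions (PDFs), and both have to be inferred from data. A PDF fitted within the Standard Model (SM) can absorb a signal of new physics, which then biases any Wilson coefficient extracted with that PDF~\cite{Cole}. Simultaneous fits address the problem at the cost of determining the PDF again~\cite{Iranipour,ColeTong}.

Zhu et al.~\cite{Zhu} proposed a cheaper remedy. They treat the PDF $f$ as a nuisance function and add the estimated efficient influence function to a preliminary estimate of the coefficient $c$. Their Theorem~1 states that the result is asymptotically normal with the efficient variance, even if the preliminary errors are only $o_p(n^{-1/4})$. Their proof, the only one known to us, follows the general semiparametric route~\cite{vdV,Kennedy}. It views $c$ as a functional of the data distribution, applies a von Mises expansion, and analyses the remainder by a second-order Taylor expansion in $(c,f)$, which has a remainder of its own.

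Neither expansion is needed. The forward map $K_t$ is quadratic in the coefficient $t$, and hence
\begin{equation}
\label{eq:midpoint}
K_s-K_t=(s-t)\,\dot K_{(s+t)/2},
\end{equation}
where the dot denotes the derivative in the coefficient. This gives the bias of the one-step estimator exactly, as a single inner product. Its numerator and its normalisation are then controlled by the same estimate. Apart from \eqref{eq:midpoint}, the work is done by orthogonal projection in $\mathbb R^n$ and the triangle and Cauchy--Schwarz inequalities.

The ingredients are classical. The one-step correction is a Gauss--Newton step in which the nuisance directions have been projected out, as in the Frisch--Waugh--Lovell theorem~\cite{FW,Lovell}. Such steps have long been used to obtain efficient estimators in nonlinear regression~\cite{HB,Linke}. The closest precedent for our calculation is the exact decomposition of the error of a debiased estimator into noise and bias, given for linear models by Zhang and Zhang~\cite[Sect.~2.1]{ZZ}. The cancellation of first-order terms by orthogonality is already in Ref.~\cite{Zhu}. Our contribution is to combine it with \eqref{eq:midpoint} so that no expansion remains.

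One qualification concerns the statement itself. The last step in the analysis of the remainder in Ref.~\cite{Zhu} treats the Taylor coefficients as bounded when the number of measurements grows. This does not follow from the three listed assumptions, and with no boundedness at all the theorem is false. We therefore write the bounds into the description of the model, as condition (B) below. Magra, van der Vaart and van Zanten impose bounds of a similar kind in their Bayesian study of inverse problems with a parameter-dependent operator~\cite[Assumption~2.2]{Magra}.

Sects.~\ref{sec:model} and~\ref{sec:eif} define the model and the estimator, and Sect.~\ref{sec:validity} contains the theorem and its complete proof. Sect.~\ref{sec:application} checks (B) for the Deep Inelastic Scattering (DIS) model of Ref.~\cite{Zhu}, and Sect.~\ref{sec:conclusion} draws two consequences. The counterexample is in Appendix~\ref{app:counter}.

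\section{PDF Model}
\label{sec:model}

\subsection{Forward Map}

The PDF belongs to an affine space of functions $\mathcal F$, and $\mathcal H$ denotes the linear space of differences of its elements. In the unconstrained model, $\mathcal F=\mathcal H=L^2([0,1])$. Under a sum rule, $\mathcal F=\{g:\int_0^1g=\kappa\}$ and $\mathcal H=\{h:\int_0^1h=0\}$. Spline versions of both spaces are also allowed.

The SM predictions at $n$ kinematic points form a linear map $g\mapsto\mathbf T_{\rm SM}(g)\in\mathbb R^n$. For a Wilson coefficient $t$, the predictions are
\begin{equation}
K_tg=\bm\nu(t)\odot\mathbf T_{\rm SM}(g),\qquad
\nu_i(t)=1+t\,k_{\rm lin}(Q_i^2)+t^2k_{\rm quad}(Q_i^2),
\end{equation}
where $\odot$ is the entrywise product. Thus \eqref{eq:midpoint} holds, and the second derivative $\ddot K$ does not depend on $t$. We reserve $(c,f)$ for the true values, so that the data are
\begin{equation}
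\bm y=K_cf+\bm\varepsilon,\qquad \bm\varepsilon\sim\mathcal N(0,\bm\Sigma),
\end{equation}
with $\bm\Sigma$ known and positive definite. On $\mathbb R^n$ we use
\begin{equation}
\langle u,v\rangle=\frac1n\,u^\top\bm\Sigma^{-1}v,\qquad
\|v\|^2=\langle v,v\rangle=\frac1n\|v\|_{\Sigma^{-1}}^2 ,
\end{equation}
so that $\|v\|^2$ is a $\chi^2$ per data point. For every non-random $u$,
\begin{equation}
\label{eq:gauss}
\sqrt n\,\langle u,\bm\varepsilon\rangle\sim\mathcal N(0,\|u\|^2).
\end{equation}

\subsection{Bounds on the Forward Map}

As $n\to\infty$, we require a constant $C$ and an open interval $I\ni c$, both independent of $n$, such that
\begin{equation}
\|\dot K_cf\|\le C,\qquad \|\ddot Kf\|\le C,\qquad
\|\dot K_sh\|\le C\|K_th\|\quad(s,t\in I,\ h\in\mathcal H).
\tag{B}
\end{equation}
This is a condition on the model alone and places no restriction on the estimators.

\section{Efficient Influence Function}
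\label{sec:eif}

Let $\hat c_0\in\mathbb R$ and $\hat f_0\in\mathcal F$ be preliminary estimates, which may depend on $\bm y$. Define the least-squares residuals
\begin{equation}
\delta=\dot K_cf-K_ch^*,\qquad
\hat\delta=\dot K_{\hat c_0}\hat f_0-K_{\hat c_0}\hat h,
\end{equation}
where $h^*,\hat h\in\mathcal H$ are chosen to minimise the respective norms. Minimisers exist because $K_t\mathcal H$ is a subspace of $\mathbb R^n$, and the residuals do not depend on which ones are chosen. In particular, $K_{\hat c_0}\hat h$ is the orthogonal projection of $\dot K_{\hat c_0}\hat f_0$ onto $K_{\hat c_0}\mathcal H$, and $\hat\delta$ is orthogonal to that subspace.

The efficient influence function of Ref.~\cite{Zhu}, at the true and at the estimated parameters, is
\begin{equation}
\label{eq:eif}
\varphi(\bm y;c,f)=\frac{\langle\delta,\bm y-K_cf\rangle}{\|\delta\|^2},\qquad
\varphi(\bm y;\hat c_0,\hat f_0)=\frac{\langle\hat\delta,\bm y-K_{\hat c_0}\hat f_0\rangle}{\|\hat\delta\|^2}.
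\end{equation}
We take these formulas as definitions and abbreviate them to $\varphi$ and $\hat\varphi$. The one-step estimator is
\begin{equation}
\cone=\hat c_0+\hat\varphi .
\end{equation}
If $\hat\delta=0$ we set $\hat\varphi=0$. The proof shows that the probability of this event tends to zero.

\section{Validity of the One-Step Estimator}
\label{sec:validity}

\begin{theorem}[Theorem~1 of Ref.~\cite{Zhu}, with boundedness made explicit]
\label{thm:main}
In the model of Sect.~\ref{sec:model}, including the bounds (B), suppose that
\begin{itemize}
\item[(A1)] $\frac1n\|\delta\|_{\Sigma^{-1}}^2\to\tau^2$, with $0<\tau<\infty$;
\item[(A2)] $\hat\varphi-\varphi-\mathbb E[\hat\varphi-\varphi]=o_p(n^{-1/2})$;
\item[(A3)] $|\hat c_0-c|^2+\|K_{\hat c_0}(\hat f_0-f)\|^2=o_p(n^{-1/2})$.
\end{itemize}
Then
\[
\cone-c=\varphi(\bm y;c,f)+o_p(n^{-1/2})
\qquad\text{and}\qquad
\sqrt n\,(\cone-c)\rightsquigarrow\mathcal N(0,1/\tau^2).
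\]
\end{theorem}

\begin{remark}
In (A2), $\mathbb E$ integrates over the first argument of $\varphi(\,\cdot\,;\hat c_0,\hat f_0)$ under the true distribution, with the estimates held fixed, as in the proof in Ref.~\cite{Zhu}. It therefore replaces the explicit $\bm y$ in \eqref{eq:eif} by $K_cf$.
\end{remark}

\begin{remark}
Ref.~\cite{Zhu} does not specify the norm in (A3). Our version of (A3) follows from the version with $\|\cdot\|_{\Sigma^{-1}}$. When the eigenvalues of $\bm\Sigma$ are bounded away from zero, it also follows from the versions with the Euclidean or the root-mean-square norm.
\end{remark}

\begin{remark}
The term $R$ in \eqref{eq:error} below is exactly the von Mises remainder $R_2$ of Ref.~\cite{Zhu}. There it is taken without proof to be of the order of the left-hand side of (A3). If the same is granted here, in any norm, then (B) and Step~2 can be deleted, and Steps~1 and~3 are the whole proof. Our argument thus applies in every case in which the original one does.
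\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
e=c-\hat c_0,\qquad m=\tfrac12(c+\hat c_0),\qquad
r_t=\dot K_tf-\dot K_{\hat c_0}\hat f_0 .
\]

\emph{Step 1: the exact bias.} By \eqref{eq:midpoint}, $K_c=K_{\hat c_0}+e\dot K_m$. Since $\dot K_mf=\hat\delta+r_m+K_{\hat c_0}\hat h$, we get
\begin{equation}
K_cf-K_{\hat c_0}\hat f_0=e\,(\hat\delta+r_m)+K_{\hat c_0}(f-\hat f_0+e\hat h).
\end{equation}
The last term lies in $K_{\hat c_0}\mathcal H$ and is therefore orthogonal to $\hat\delta$. On the event $\hat\delta\ne0$, it follows that $\mathbb E[\hat\varphi]=e+e\langle\hat\delta,r_m\rangle/\|\hat\delta\|^2$. As $\mathbb E[\varphi]=0$ and $\cone-c=\hat\varphi-e$, assumption (A2) now reads
\begin{equation}
\label{eq:error}
\cone-c=\varphi+R+o_p(n^{-1/2}),\qquad
R=e\,\frac{\langle\hat\delta,r_m\rangle}{\|\hat\delta\|^2}.
\end{equation}

\emph{Step 2: the bias is negligible.} By (A3), $e=o_p(n^{-1/4})$, so we may work on the event $\hat c_0\in I$. For $t\in\{m,c\}$, (B) and (A3) give
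\begin{equation}
\label{eq:r}
\begin{split}
\|r_t\|&=\|(t-\hat c_0)\ddot Kf+\dot K_{\hat c_0}(f-\hat f_0)\|\\
&\le C|e|+C\|K_{\hat c_0}(f-\hat f_0)\|=o_p(n^{-1/4}).
\end{split}
\end{equation}
Projections do not increase norms, so
$\|\dot K_m\hat h\|\le C\|K_{\hat c_0}\hat h\|\le C\|\dot K_{\hat c_0}\hat f_0\|\le C(C+\|r_c\|)$.
The minimality of $h^*$ then yields
\begin{equation}
\label{eq:lower}
\|\delta\|\le\|\dot K_cf-K_c\hat h\|=\|\hat\delta+r_c-e\dot K_m\hat h\|\le\|\hat\delta\|+o_p(1).
\end{equation}
By (A1), $\|\hat\delta\|\ge\tau/2$ with probability tending to one. Hence, by Cauchy--Schwarz,
\begin{equation}
\label{eq:R}
|R|\le |e|\,\|r_m\|/\|\hat\delta\|=o_p(n^{-1/2}).
\end{equation}

\emph{Step 3: the limit.} Since $R=o_p(n^{-1/2})$, Eq.~\eqref{eq:error} is the first claim. By \eqref{eq:gauss}, $\sqrt n\,\varphi$ has exactly the distribution $\mathcal N(0,\|\delta\|^{-2})$. The second claim follows from (A1) and Slutsky's lemma.
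\end{proof}

\section{Application: The DIS Toy Model}
\label{sec:application}

In the toy model of Ref.~\cite{Zhu}, $\nu_i(t)=1+tq_i+t^2q_i^2$ with $q_i=Q_i^2/\Lambda^2$. Suppose that the $Q_i^2$ stay in a bounded range, and take $I=(c-1,c+1)$. Since $\nu_i(t)\ge3/4$, the numbers
\begin{equation}
\label{eq:mult}
\nu_i'(c),\qquad \nu_i'',\qquad \nu_i'(s)/\nu_i(t)\quad(s,t\in I)
\end{equation}
are bounded uniformly in $i$, $n$, $s$ and $t$.

\subsection{Well-Conditioned Correlations}

Write $\bm\Sigma=D\Omega D$, where $D$ is the diagonal matrix of standard deviations. Suppose that the eigenvalues of the correlation matrix $\Omega$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and that the mean squared signal-to-noise ratio $n^{-1}\sum_i\mathbf T_{\rm SM}(f)_i^2/\Sigma_{ii}$ is bounded. Then $\|\mathbf T_{\rm SM}(f)\|$ is bounded. Entrywise multiplication commutes with $D$, so
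\begin{equation}
\|a\odot v\|\le\sqrt{\lambda_+/\lambda_-}\;\max_i|a_i|\;\|v\|\qquad(a,v\in\mathbb R^n).
\end{equation}
Apply this with the first two multipliers in \eqref{eq:mult} and $v=\mathbf T_{\rm SM}(f)$, and with the third multiplier and $v=K_th$. This gives (B).

\subsection{Strongly Correlated Systematics}

A fully correlated systematic error can make $\lambda_+$ grow with $n$. Suppose instead that $\bm\Sigma-S^2$ is positive semidefinite for some positive diagonal matrix $S$, for instance that of the uncorrelated errors. The norm defined by $\|v\|_S^2=n^{-1}v^\top S^{-2}v$ then dominates $\|v\|$. If $\|\mathbf T_{\rm SM}(f)\|_S$ is bounded, \eqref{eq:mult} gives (B) in this norm. If (A3) also holds in this norm, so does \eqref{eq:r}, and hence $\|r_m\|=o_p(n^{-1/4})$. By \eqref{eq:error} and \eqref{eq:R}, both conclusions of the theorem then follow from (A1) and (A2), provided that the computable quantity $1/\|\hat\delta\|$ is bounded in probability.

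\section{Discussion and Conclusion}
\label{sec:conclusion}

The validity of the one-step estimator rests on the exact formula \eqref{eq:error}. The bias left after the correction is the error in the coefficient multiplied by the relative error in the slope of the prediction, measured along $\hat\delta$. Each factor is $o_p(n^{-1/4})$.

The same calculation justifies the usual confidence interval. Under the fitted model, the standard deviation of $\sqrt n\,\varphi(\,\cdot\,;\hat c_0,\hat f_0)$ is $\hat\sigma=1/\|\hat\delta\|$. Under the hypotheses of Theorem~\ref{thm:main}, exchanging the roles of the two minimisers in \eqref{eq:lower} gives
\[
\|\hat\delta\|\le\|\delta-r_c+e\dot K_mh^*\|\le\|\delta\|+\|r_c\|+C^2|e| .
\]
Thus $\hat\sigma\to1/\tau$ in probability, and $\cone\pm z_{\alpha/2}\hat\sigma/\sqrt n$ has limiting coverage $1-\alpha$, where $z_{\alpha/2}$ is the upper $\alpha/2$ quantile of $\mathcal N(0,1)$.

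Finally, the proof of Theorem~\ref{thm:main} does not use the factorisation of $K_t$ into $\bm\nu(t)$ and $\mathbf T_{\rm SM}$. It applies unchanged to any forward map that is linear in the PDF, quadratic in the coefficient and satisfies (B). This allows several flavours, as well as corrections to the partonic kernel that depend on $x$.

\appendix
\section{Failure of the Theorem Without Boundedness}
\label{app:counter}

We show that (A1)--(A3) alone imply neither conclusion, even with the factors $\nu_i$ of Sect.~\ref{sec:application}, bounded $Q_i^2$ and independent errors. Impose the sum rule $\int_0^1g=1$, and take $f\equiv1$, $c=-1$ and $\bm\Sigma$ equal to the identity. Set
\[
b_i=i^{1/4},\qquad q_i=\frac{b_i}{1+2b_i}\in\bigl[\tfrac13,\tfrac12\bigr),\qquad
\mathbf T_{\rm SM}(g)_i=\frac{b_i}{q_i^2}\int_0^1g .
\]
Then $K_t\mathcal H=\{0\}$ for all $t$, and $\nu_i'(c)=q_i(1-2q_i)=q_i^2/b_i$. Hence $\delta=\dot K_cf=(1,\dots,1)^\top$, so (A1) holds with $\tau=1$. However, $\ddot Kf=2b$ has unbounded norm.

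Choose $\hat f_0=f$ and $\hat c_0=c+n^{-1/3}$, so that (A3) holds in every norm. The entries $\hat\delta_i=1+2n^{-1/3}b_i$ lie in $[1,1+2n^{-1/12}]$. The non-random vector $u=\hat\delta/\|\hat\delta\|^2-\delta$ therefore satisfies $\|u\|\to0$. The left-hand side of (A2) equals $\langle u,\bm\varepsilon\rangle$, so (A2) holds by \eqref{eq:gauss}. As the estimates are non-random, it does not matter whether they are held fixed in the expectation.

Step~1 of the proof did not use (B), so \eqref{eq:error} applies with $e=-n^{-1/3}$ and $r_m=eb$. We obtain
\[
\sqrt n\,R=n^{-1/6}\,\frac{\langle\hat\delta,b\rangle}{\|\hat\delta\|^2}
=(1+o(1))\,n^{-7/6}\sum_{i=1}^ni^{1/4}
=\bigl(\tfrac45+o(1)\bigr)\,n^{1/12}.
\]
Since $\sqrt n\,\varphi\sim\mathcal N(0,1)$, it follows that $\sqrt n\,(\cone-c)\to+\infty$ in probability.

\end{document}
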